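\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Oracle complexity of the privacy-utility tradeoff]
{Oracle complexity of the privacy-utility tradeoff on Euclidean convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

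\begin{document}

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed that the best accuracy of a metrically private mechanism on a convex set is equivalent to the entropic scale of the set. We prove that this theorem cannot be made efficient in the oracle model, and we determine how much is lost. Suppose that a convex body in Euclidean $\R^d$ is accessed through polynomially many calls to an exact convex optimization oracle. In the worst case over bodies and privacy budgets, the error of the best mechanism exceeds the entropic scale by a factor of order $d^{1/3}$. If the body may first be preprocessed, at unlimited cost, into polynomially many (at least $d^3$) bits of advice, the factor is of order $(d/\log d)^{1/5}$. We also find both factors for approximate privacy with any $\delta\le 1/d$. For inverse polynomial $\delta$ they are $(d\log d)^{1/4}$ and $(d/\log d)^{1/8}$. These bounds are sharp up to constants that depend on the degrees of the polynomials, and they use no hardness assumption.
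\end{abstract}

\maketitle

\section{Introduction}

A private mechanism replaces true data $x$ by a random substitute $\MM(x)$, which should be close to $x$ and yet reveal little about it. Prior knowledge helps: if $x$ lies in a known set $Z$ of low complexity, less noise is needed. Boedihardjo, Strohmer and Vershynin \cite{BSV} determined how much it helps when computation is free. This paper asks how much of the gain is available to an efficient mechanism.

We work in a setting that is favorable to algorithms. The set $Z\subset\R^d$ is a convex body, and both privacy and error are measured in the Euclidean norm $|\cdot|$. We write $B$ for the closed unit ball and $B(x,\rho)=x+\rho B$.

\begin{definition}[Privacy]\label{def: privacy}
Let $\alpha>0$ and $\delta\ge0$. A randomized map $\MM$ on $Z$ is \emph{$(\alpha,\delta)$-private} if
$$
\PP\{\MM(x)\in E\}\le e^{\alpha|x-x'|}\,\PP\{\MM(x')\in E\}+\delta
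$$
for every measurable set $E$ and all $x,x'\in Z$ with $|x-x'|\le1/\alpha$. If $\delta=0$, we call it \emph{$\alpha$-private}.
\end{definition}

For $\delta=0$, subdividing a segment extends the inequality to all pairs $x,x'$. This is the metric privacy of \cite{CABP}, which is the notion studied in \cite{BSV}.

A set is $s$-separated if its points are at distances greater than $s$ from each other. Let $N(T,s)$ be the largest size of an $s$-separated subset of $T$. The \emph{entropic scale} of $Z$ is
$$
s(Z,\alpha)=\inf\big\{s>0:\ N(Z\cap B(x,\rho),s)\le e^{\alpha\rho}\ \text{ for all }x\in Z,\ \rho>0\big\}.
$$
For convex $Z$, Theorem~1.5 of \cite{BSV} states that\footnote{The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $\asymp_b$ hides constants that depend only on $b$. The letters $c$ and $C$ denote positive absolute constants.}
\begin{equation}\label{eq: BSV}
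\inf_{\MM\ \alpha\text{-private}}\ \sup_{x\in Z}\E|\MM(x)-x|\ \asymp\ s(Z,\alpha).
\end{equation}
The upper bound comes from an exponential mechanism on a net of $Z$, and the net can be exponentially large. Since $Z$ is convex, one may hope to replace the net by convex optimization. The following model makes this precise. Because $Z$ is public and may be studied before the data arrive, the model also allows preprocessing.

\begin{definition}[Oracle mechanism]
Fix $d$ and $\delta$. A \emph{$(Q,S)$-mechanism} is a single randomized procedure that serves all convex bodies $Z\subset\R^d$ with $0$ in the interior, and all $\alpha>0$. It receives $\alpha$, radii with $rB\subset Z\subset RB$, an input $x\in Z$, and $S$ bits of \emph{advice}. The advice is an arbitrary function of $(Z,\alpha,r,R)$.

All other access to $Z$ is through \emph{calls}. In a call, the procedure submits a differentiable, strictly convex function on $\R^d$ and receives its minimizer over $Z$. On every input it makes at most $Q$ calls in expectation, and it outputs a point of $\R^d$. Between calls it may perform any measurable computation.
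\end{definition}

One call finds the point $P_Zy$ of $Z$ nearest to a given $y$. So this oracle is at least as strong as a membership or separation oracle.

\begin{definition}[Loss]
Let $\Lambda(d,\delta,Q,S)$ be the infimum of the numbers $\Lambda$ for which some $(Q,S)$-mechanism, for all $Z,\alpha,r,R$ as above, is $(\alpha,\delta)$-private and satisfies
$$
\sup_{x\in Z}\E|\MM(x)-x|\le\Lambda\, s(Z,\alpha).
$$
\end{definition}

\begin{problem}\label{problem}
Find the loss when $Q$ and $S$ are polynomial in $d$. In particular, is it bounded, as it is in \eqref{eq: BSV}?
\end{problem}

\subsection{State of the art}

Computation is explicitly set aside in \cite{BSV}. On finite spaces, optimal metrically private mechanisms can be found by linear programming \cite{BCP,Imola}, at a cost polynomial in the number of points. On a convex body, adding Laplace noise and projecting onto $Z$ has loss $O(d)$. We know of no earlier lower bound for Problem~\ref{problem}.

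For linear queries under classical differential privacy, convex geometry has produced efficient mechanisms that are nearly optimal \cite{HT,NTZ}. Our upper bounds build on two ideas from that literature. The first is the projection mechanism \cite{NTZ} and its analysis by Gaussian width \cite{DNT}. The second is to release a random linear sketch and then decode it. This is due to Nikolov \cite{Nik}, and Chen, Sridharan and Steurer \cite{CSS} recently developed a general framework of this kind.

On the negative side, Ullman and Vadhan \cite{UV} proved cryptographic hardness of private synthetic data. Menart and Nikolov \cite{MN} proved lower bounds on the number of gradient queries in private optimization with private oracles. The result closest in spirit to ours concerns estimation without privacy. Neykov \cite{Ney} gives a convex body with an efficiently computable gauge on which the minimax rate is not attainable in polynomial time, assuming a low-degree conjecture. An estimator sees only a noisy observation, whereas a private mechanism sees $x$ exactly. The obstruction here must therefore be of a different kind.

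\subsection{Our contributions}

We solve Problem~\ref{problem} up to constant factors for all $\delta\le 1/d$.

\begin{theorem}[Polynomial resources]\label{thm: main}
Let $b\ge3$ be an integer and let $d$ be sufficiently large in terms of $b$. Let $0\le\delta\le1/d$ and $L=\ln(1/\delta)$, with $L=\infty$ if $\delta=0$. Then
\begin{align}
\Lambda(d,\delta,d^b,0)&\ \asymp_b\ \min\Big\{d^{1/3},\ (dL)^{1/4}\Big\},\label{eq: no advice}\\
\Lambda(d,\delta,d^b,d^b)&\ \asymp_b\ \min\Big\{\Big(\frac d{\ln d}\Big)^{1/5},\ \Big(\frac{dL}{\ln^2d}\Big)^{1/8}\Big\}.\label{eq: advice}
\end{align}
\end{theorem}

Thus preprocessing helps and approximate privacy helps, but even together they leave a power of the dimension. For $\delta>0$ the benchmark is still $s(Z,\alpha)$, the optimal error under pure privacy. The lower bounds hold a fortiori against the optimal $(\alpha,\delta)$-private error. We make no such claim for the upper bounds.

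The mechanisms that attain \eqref{eq: no advice} and \eqref{eq: advice} make $O(\log^2d)$ calls, all on quadratic functions. Otherwise they use only linear algebra and sampling from standard distributions. The second one needs $O(d^2\log d)$ bits of advice. Much larger resources bring little improvement.

\begin{theorem}[Superpolynomial resources]\label{thm: large}
Let $d$ be sufficiently large and $Q\ge1$.
\begin{enumerate}
\item[(a)] If $Q\le\exp(d^{1/3})$, then $\Lambda(d,0,Q,0)\gtrsim d^{1/3}$.
\item[(b)] If $\ell:=\ln\big(4Q(S+1)\big)\le cd$, then $\Lambda(d,0,Q,S)\gtrsim(d/\ell)^{1/5}$.
\end{enumerate}
\end{theorem}

By part (b), an oracle mechanism that achieves \eqref{eq: BSV} on all convex bodies needs exponentially many calls or exponentially long advice.

\subsection{Examples}

All the lower bounds come from one family of symmetric bodies,
\begin{equation}\label{eq: twin body}
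Z=\conv\big(rB\cup\{\pm u_i,\pm v_i:\ i\le K\}\big),
\end{equation}
where $u_i$ and $v_i$ are unit vectors at distance $\sigma$ from each other. We call them \emph{twins}.

It is classical that a ball can hide a random spike from an oracle; see \cite{BGKKLS}. A mechanism, however, may be handed the tip of the spike as its input. We show that $v_i$ stays hidden even when $u_i$ is known, and that a private and accurate mechanism must nevertheless find one twin from the other. For the following parameters, every private mechanism with polynomially many calls has error above $1/4$ on some such body, although $s(Z,\alpha)\lesssim r$. The entries for $r,\sigma,\alpha$ are given up to constants.
$$
\begin{array}{c|c|c|c|c}
\delta&K&r&\sigma&\alpha\\ \hline
0&1\ \text{(no advice)}&d^{-1/3}&1&r^{-1}\\
1/d&1\ \text{(no advice)}&(d\ln d)^{-1/4}&\alpha^{-1}\ln d&r^{-1}\\
0&d^b+1&(d/\ln d)^{-1/5}&1&r^{-3}\ln d\\
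1/d&d^b+1&(d/\ln d)^{-1/8}&\alpha^{-1}\ln d&r^{-3}\ln d
\end{array}
$$

\subsection{Some open problems}

\begin{itemize}
\item[(i)] The equivalence \eqref{eq: BSV} holds in every norm. What is the loss in $\ell_p^d$ for $p\neq 2$, or in the worst $d$-dimensional norm?
\item[(ii)] Our lower bounds concern oracle access. Do the same exponents hold, under cryptographic assumptions, for bodies given by small circuits?
\item[(iii)] What is the loss for $\delta>1/d$?
\end{itemize}

\subsection{Plan of the paper}

Section~\ref{s: basic} derives two geometric consequences of a bound on the entropic scale. Section~\ref{s: lower}, which is independent of it, proves all the lower bounds. The upper bounds in \eqref{eq: no advice} and \eqref{eq: advice} are proved in Sections~\ref{s: no advice} and~\ref{s: advice}.

\section{Basic properties of the entropic scale: convex bodies}\label{s: basic}

\subsection{Normalization}\label{s: normalization}

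We use Lemmas~2.6 and~2.7 of \cite{BSV}. They state that $s(Z,\alpha)\ge\diam(Z)/2$ if $\diam(Z)\le1/(2\alpha)$, and that $s(Z,\alpha)\ge1/(2\alpha)$ otherwise, provided $Z$ is connected.

The mechanisms we construct are private on every body and take values in $Z$. In the first case their error is automatically at most $2s(Z,\alpha)$. So in proving upper bounds we assume the second case. Let $k_0\ge3$ be the absolute constant fixed in Lemma~\ref{lem: certificate}, and put
$$
s=2k_0\,s(Z,\alpha),\qquad k=\alpha s\ge k_0.
$$
Since $s>s(Z,\alpha)$, we have
\begin{equation}\label{eq: entropy}
N(Z\cap B(x,\rho),s)\le e^{\alpha\rho}\qquad\text{for all }x\in Z,\ \rho>0.
\end{equation}
The number $k$ acts as an effective dimension of $Z$. This notation is in force in Sections~\ref{s: basic}, \ref{s: no advice} and~\ref{s: advice}.

\subsection{Gaussian width}

Let $w(T)=\E\sup_{u\in T}\ip gu$, where $g$ is a standard Gaussian vector. Write $Z_{x,t}=(Z-x)\cap tB$. The next lemma is a standard chaining estimate.

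\begin{lemma}[Local width]\label{lem: width}
For all $x\in Z$ and $t>0$, we have $w(Z_{x,t})\le s\sqrt d+12t\sqrt k$.
\end{lemma}

\begin{proof}
Put $\omega(\rho)=\sup_{x\in Z}w(Z_{x,\rho})$. Let $\rho\ge s$, and let $\{x_i\}$ be a maximal $\rho$-separated subset of $Z\cap B(x,2\rho)$. The homothety with center $x$ and ratio $s/\rho$ maps it to an $s$-separated subset of $Z\cap B(x,2s)$. By \eqref{eq: entropy}, it has at most $e^{2k}$ points.

The sets $x_i-x+Z_{x_i,\rho}$ cover $Z_{x,2\rho}$. Each of them lies in $3\rho B$ and has width at most $\omega(\rho)$. By Gaussian concentration, the expected maximum of $n$ centered $\lambda$-Lipschitz functions of $g$ is at most $\lambda\sqrt{2\ln n}$. Therefore
$$
\omega(2\rho)\le\omega(\rho)+6\rho\sqrt k.
$$
Start from $\omega(s)\le s\sqrt d$ and double the radius until it is at least $t$.
\end{proof}

\subsection{The difference body}

A short vector in $Z-Z$ may be a difference of points located anywhere in $Z$. By averaging, we can bring many such vectors to a common location.

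\begin{lemma}[Difference body]\label{lem: difference}
For every $\rho>0$, we have
$$
N\big((Z-Z)\cap\rho B,\,6s\big)\le\exp(\alpha\rho/2+5k).
$$
\end{lemma}

\begin{proof}
Let $\mathcal N$ and $\mathcal P$ be maximal $s$-separated and $4s$-separated subsets of $Z$. The balls of radius $4s$ around $\mathcal P$ cover $Z$, so $|\mathcal N|\le e^{4k}|\mathcal P|$ by \eqref{eq: entropy}.

Let $w_1,\dots,w_n\in\rho B$ be $6s$-separated, with $w_i=a_i-b_i$ and $a_i,b_i\in Z$. For fixed $i$, the points $(b_i+z)/2$ with $z\in\mathcal P$ lie in $Z$ and are $2s$-separated. Each is within $s$ of a point of $\mathcal N$, and these $|\mathcal P|$ points of $\mathcal N$ are distinct. By double counting, there are a point $y\in\mathcal N$ and at least $ne^{-4k}$ indices $i$ such that
$$
|(b_i+z_i)/2-y|\le s\quad\text{for some }z_i\in\mathcal P.
$$
For these indices, the point $(a_i+z_i)/2\in Z$ is within $s$ of $y+w_i/2$. Such points are $s$-separated and lie in $B(y,\rho/2+s)$. Hence $ne^{-4k}\le e^{\alpha\rho/2+k}$ by \eqref{eq: entropy}.
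\end{proof}

\section{Lower bounds on accuracy}\label{s: lower}

\subsection{Twin bodies}

Fix $d\ge3$, an integer $K\ge1$, and numbers $r\in(0,1/2]$ and $\sigma\in(0,1]$. A \emph{twin body} is a body \eqref{eq: twin body} with $|u_i|=|v_i|=1$ and $|u_i-v_i|=\sigma$. The mechanism is always given the radii $r$ and $R=1$.

\begin{lemma}[Entropic scale of twin bodies]\label{lem: twin entropy}
Every twin body satisfies
$$
s(Z,\alpha)\le4r+\frac{4\ln(4K)}{\alpha r^2}.
$$
If $K=1$, it also satisfies $s(Z,\alpha)\le\max(4r,8/\alpha)$.
\end{lemma}

\begin{proof}
Every point of $Z$ is within $r$ of $V=\conv\{\pm u_i,\pm v_i\}$. Let $h=\lceil r^{-2}\rceil\le2r^{-2}$. By Maurey's lemma \cite[Theorem~0.0.2]{Ver}, every point of $V$ is within $h^{-1/2}\le r$ of an average of $h$ of the vectors $\pm u_i,\pm v_i$. So $(4K)^h$ balls of radius $2r$ cover $Z$. If $t$ denotes the first bound in the lemma, then $N(Z,t)\le(4K)^h\le e^{\alpha t/2}$. This handles balls of radius $\rho\ge t/2$. A smaller ball contains no two $t$-separated points.

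If $K=1$, then $V$ lies in a plane. Let $t=\max(4r,8/\alpha)$. A $t$-separated subset of $Z\cap B(x,\rho)$ projects injectively onto a $(t/2)$-separated subset of a disc of radius $\rho$. Comparing areas, it has at most $(1+4\rho/t)^2\le e^{\alpha\rho}$ points.
\end{proof}

From now on the pairs $(u_i,v_i)$ are random. They are the images of one fixed pair under independent Haar orthogonal matrices. The law of each pair is invariant under exchanging the twins.

We say that a nonzero vector $\theta$ \emph{exposes} $v_i$ if
$$
|\ip\theta{v_i}|\ge\max\big(r|\theta|,\ |\ip\theta{u_i}|\big).
$$
Exposing $u_i$ is defined symmetrically.

\begin{lemma}[A twin is hidden]\label{lem: hidden}
Conditionally on $u_i$, any fixed vector $\theta$ exposes $v_i$ with probability at most
$$
p:=2\exp(-dr^2\sigma^2/16).
$$
\end{lemma}

\begin{proof}
Write $v_i=(1-\sigma^2/2)u_i+\sigma'w$, where $0\le\sigma'\le\sigma$ and $w$ is uniform on the unit sphere of $u_i^\perp$. If $\theta$ exposes $v_i$, then
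$$
|\ip\theta{v_i}|\le(1-\sigma^2/2)|\ip\theta{v_i}|+\sigma|\ip\theta w|,
$$
and so $|\ip\theta w|\ge\sigma r|\theta|/2$. By the spherical cap estimate \cite[Lemma~2.2]{Ball}, this has probability at most $2\exp(-(d-1)r^2\sigma^2/8)\le p$.
\end{proof}

\subsection{A search game}

A player is given $u_1,\dots,u_K$ and makes adaptive \emph{probes} $\theta\in\R^d$. The answer to a probe is the list of all $(i,v_i)$ such that $\theta$ exposes $v_i$ and $v_i$ has not been reported before. The player wins when all the $v_i$ have been reported.

\begin{lemma}[Direct product]\label{lem: product}
A randomized player who makes at most $q$ probes wins with probability at most $(qp)^K$.
\end{lemma}

\begin{proof}
Condition on the $u_i$ and on the player's coins. Fix times $t_1,\dots,t_K\in\{1,\dots,q\}$. Let $\theta_t$ be the $t$-th probe that the player would make if the answer at each earlier time $t'$ had been $\{(i,v_i):t_i=t'\}$. Put $\theta_t=0$ if there is no such probe. Then $\theta_t$ depends only on those $v_i$ with $t_i<t$.

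If each $v_i$ is in fact reported at time $t_i$, then $\theta_{t_i}$ exposes $v_i$ for every $i$. Integrate over the independent vectors $v_i$ in decreasing order of $t_i$. By Lemma~\ref{lem: hidden}, this event has probability at most $p^K$. Now sum over the $q^K$ choices of times.
\end{proof}

\begin{lemma}[Simulation]\label{lem: simulation}
The player can answer any $n$ adaptive calls to the oracle of $Z$ exactly, using at most $n+K$ probes.
\end{lemma}

\begin{proof}
Let $Z'\subset Z$ be the symmetric convex hull of $rB$, all the $u_i$, and the $v_i$ reported so far. To answer a call $F$, compute the minimizer $z$ of $F$ on $Z'$ and put $\theta=-\nabla F(z)$. If $\theta=0$, return $z$. Otherwise probe $\theta$. By optimality,
$$
\ip\theta z=\max_{z'\in Z'}\ip\theta{z'}\ge\max\big(r|\theta|,\ |\ip\theta{u_i}|\big)\quad\text{for all }i.
$$
If the answer is empty, then $|\ip\theta{v_i}|<\ip\theta z$ for every unreported $v_i$. Thus $z$ maximizes $\ip\theta\cdot$ on $Z$. It therefore minimizes $F$ on $Z$, and we return it. If the answer is not empty, enlarge $Z'$ and repeat. There are at most $K$ repetitions in total.
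\end{proof}

\subsection{A private mechanism finds the twin}

\begin{lemma}[Exposure]\label{lem: exposure}
Let $n\ge1$ be an integer with $\alpha\sigma\le n$ and $\delta\le e^{-n}/8$. Let $\MM$ be $(\alpha,\delta)$-private on a fixed twin body $Z$, with $\sup_{x\in Z}\E|\MM(x)-x|\le1/4$. Then for each $i$,
$$
\max\Big(\PP\{\MM(u_i)\text{ exposes }v_i\},\ \PP\{\MM(v_i)\text{ exposes }u_i\}\Big)\ge e^{-n}/8.
$$
\end{lemma}

\begin{proof}
With probability at least $1/2$, the point $y=\MM(u_i)$ satisfies $|y-u_i|\le1/2$. Such a point makes an angle of at most $\pi/6$ with $u_i$, so $\ip y{u_i}\ge r|y|$. Hence $y$ exposes at least one of the twins.

If $\MM(u_i)$ exposes $v_i$ with probability at least $1/4$, we are done. Otherwise $\PP\{\MM(u_i)\in E\}\ge1/4$, where $E$ is the set of vectors that expose $u_i$. Cut the segment $[u_i,v_i]$ into $n$ equal parts and apply Definition~\ref{def: privacy} to each. This gives
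$$
1/4\le e^n\big(\PP\{\MM(v_i)\in E\}+\delta\big),
$$
and the claim follows.
\end{proof}

To handle advice, we combine the direct product bound with a union bound over advice strings. This method is familiar from complexity theory; see \cite{Aar,CGLQ}.

\begin{proposition}[Hardness of twin bodies]\label{prop: hard}
Let $Q\ge1$ and $K=S+1$. Let $n\ge1$ be an integer such that $\alpha\sigma\le n$, $\delta\le e^{-n}/8$ and
\begin{equation}\label{eq: hard}
dr^2\sigma^2\ge160\big(n+\ln(QK)\big).
\end{equation}
If a $(Q,S)$-mechanism is $(\alpha,\delta)$-private on all twin bodies with parameters $K,r,\sigma$, then $\sup_{x\in Z}\E|\MM(x)-x|>1/4$ for at least one of them.
\end{proposition}

\begin{proof}
Suppose not. Put
$$
T=\lceil8e^n\ln(4K)\rceil\le32Ke^n,\qquad q=\lfloor6KTQ\rfloor\le192K^2Qe^n.
$$
We define one player for each advice string and each choice of one twin from every pair. There are $2^{S+K}=4^K/2$ players. A player is given the chosen twins and searches for the others. The player runs the mechanism $T$ times independently on each given twin, using the player's advice string. Calls are answered by Lemma~\ref{lem: simulation}, and every output is used as a probe. After $q$ probes the player stops. The twins are exchangeable, so by Lemma~\ref{lem: product} each player wins with probability at most $(qp)^K$.

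Now fix all the pairs. Consider the player who holds the correct advice for $Z$ and whose given twins are the inputs supplied by Lemma~\ref{lem: exposure}. The probability that some missing twin is exposed by none of the outputs is at most $K(1-e^{-n}/8)^T\le1/4$. By Markov's inequality, the runs make more than $4KTQ$ calls with probability at most $1/4$. Outside these two events the player needs at most $4KTQ+K+KT\le6KTQ$ probes, and wins.

Thus for every realization of the pairs, some player wins with probability at least $1/2$. Summing over the players and averaging over the pairs, we get $1/2\le(4^K/2)(qp)^K$, that is, $4qp\ge1$. But \eqref{eq: hard} gives
$$
4qp\le1536\,K^2Qe^n\cdot e^{-10n}(QK)^{-10}\le1536\,e^{-9}<1. \qedhere
$$
\end{proof}

\subsection{Choice of parameters}

\begin{proposition}\label{prop: parameters}
Let $Q\ge1$ and let $n\ge1$ be an integer with $\delta\le e^{-n}/8$. Let $\ell,\kappa$ satisfy $\ln(4Q(S+1))\le\ell\le\kappa n$, and put $A=\sqrt{160(1+\kappa)}$. Assume one of the following:
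\begin{enumerate}
\item[(a)] $S=0$, \ $n\le d^{1/3}$ \ and \ $\Gamma=(dn)^{1/4}$;
\item[(b)] $n\le d^{3/5}\ell^{2/5}$ \ and \ $\Gamma=(dn/\ell^2)^{1/8}$.
\end{enumerate}
If $\Gamma\ge2A$, then $\Lambda(d,\delta,Q,S)\ge\Gamma/(32A)$.
\end{proposition}

\begin{proof}
Take $\alpha=\Gamma$ in case (a) and $\alpha=\ell\Gamma^3$ in case (b). In both cases the upper bound on $n$ is equivalent to $n\le\alpha$. Put
$$
K=S+1,\qquad r=A/\Gamma\le1/2,\qquad\sigma=n/\alpha\le1.
$$
In both cases $\alpha^2\Gamma^2=dn$. Hence $dr^2\sigma^2=A^2n\ge160(n+\ell)$, and \eqref{eq: hard} holds. By Proposition~\ref{prop: hard}, the error exceeds $1/4$ on some twin body. By Lemma~\ref{lem: twin entropy}, that body has $s(Z,\alpha)\le8A/\Gamma$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm: main}]
Take $\ell=3b\ln d$ and $\kappa=9b$. For \eqref{eq: no advice}, use case (a) with $n=\lfloor\min(d^{1/3},L/2)\rfloor$. For \eqref{eq: advice}, use case (b) with $n=\lfloor\min(d^{3/5}\ell^{2/5},L/2)\rfloor$. For large $d$ we have $n\ge\frac13\ln d$, $\delta e^n\le d^{-1/2}\le1/8$ and $\Gamma\ge2A$, as required.
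\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: large}]
Take $\kappa=2$. For part (a), use case (a) with $n=\lfloor d^{1/3}\rfloor$ and $\ell=2n$. For part (b), use case (b) with $n=\lfloor d^{3/5}\ell^{2/5}\rfloor\ge\ell/2$. Then $\Gamma\asymp(d/\ell)^{1/5}$, which is at least $2A$ if $c$ is small enough.
\end{proof}

\section{Upper bounds on accuracy: no advice}\label{s: no advice}

\subsection{Standard tools}

Let $\Lap_m(\beta)$ be the law on $\R^m$ with density proportional to $e^{-\beta|\xi|}$. The norm of such a vector has a gamma distribution, which gives
\begin{equation}\label{eq: Laplace}
\E|\xi|=m/\beta,\qquad\E\,\xi\xi^{\mathsf T}=(m+1)\beta^{-2}I.
\end{equation}
Adding this noise to a $\lambda$-Lipschitz function of $x$ is $\lambda\beta$-private. Budgets add under adaptive composition, and post-processing is free. The \emph{Laplace mechanism} with budget $\beta$ outputs $P_Z(x+\xi)$ with $\xi\sim\Lap_d(\beta)$. Its expected error is at most $d/\beta$.

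\begin{fact}[Selection]\label{fact: selection}
Given points $z_1,\dots,z_n$, output $z_i$ with probability proportional to $e^{-\beta|z_i-x|/2}$. This is $\beta$-private, and its expected error is at most $\min_i|z_i-x|+2\ln(n)/\beta$.
\end{fact}

\begin{proof}
Replacing $x$ by $x'$ changes each weight, and hence their sum $\Sigma$, by a factor of at most $e^{\beta|x-x'|/2}$. If $\varepsilon$ is the expected error, the entropy of the chosen index equals $\beta\varepsilon/2+\ln\Sigma$. This is at most $\ln n$, while $\ln\Sigma\ge-\beta\min_i|z_i-x|/2$.
\end{proof}

\begin{fact}[Decoding]\label{fact: decoding}
Let $x\in Z$, and let $\Pi$ be a linear map with $|u|\le2|\Pi u|+t$ for all $u\in Z-x$. Given $y$, let $\hat z$ minimize $|\Pi z-y|^2+|z|^2/(\alpha R)^2$ over $Z$. Then
$$
|\hat z-x|\le4|\Pi x-y|+2/\alpha+t.
$$
\end{fact}

\begin{proof}
Comparison with $z=x$ gives $|\Pi\hat z-y|\le|\Pi x-y|+1/\alpha$. Apply the assumption to $u=\hat z-x$.
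\end{proof}

\subsection{Pure privacy}

Let $\Pi$ be an $m\times d$ matrix with independent centered Gaussian entries of variance $1/m$.

\begin{lemma}[Sketch]\label{lem: sketch}
There is an absolute constant $C_1\ge1$ with the following property. Let $x\in Z$, $m\ge C_1k$ and $t=C_1s\sqrt{d/m}$. With probability at least $1-2e^{-cm}$,
\begin{equation}\label{eq: good}
\big||\Pi u|-|u|\big|\le\tfrac12\max(|u|,t)\qquad\text{for all }u\in Z-x.
\end{equation}
\end{lemma}

\begin{proof}
The matrix deviation inequality (\cite{LMPV}; see also \cite[Section~9.1]{Ver}) states that if $0\in T\subset tB$ and $\lambda\ge0$, then with probability at least $1-2e^{-\lambda^2}$,
$$
\sup_{u\in T}\big||\Pi u|-|u|\big|\le C\big(w(T)+\lambda t\big)/\sqrt m.
$$
Take $T=Z_{x,t}$ and $\lambda=\sqrt m/(4C)$. By Lemma~\ref{lem: width}, the right side is at most $t/2$ if $C_1$ is large. If $u\in Z-x$ and $|u|>t$, apply this bound to $tu/|u|\in T$.
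\end{proof}

We would like to release $\Pi x$ with error $O(m/\alpha)$. Adding noise directly costs more, because $\Pi$ can stretch short vectors by about $\sqrt{d/m}$. Instead we approximate $\Pi x$ by functions of $x$ that are Lipschitz at all scales. We obtain them by projecting onto the graph of $\Pi$, and we recenter after each release, as is done in private mean estimation \cite{BDKU}.

\begin{proposition}[Graph mechanism]\label{prop: graph}
For every integer $m\ge1$ and every $\beta\in(0,\alpha]$, there is a mechanism with $O(\log d)$ calls that is $\beta$-private on every body. If $m\ge\max(C_1k,d^{1/3})$, it satisfies
$$
\sup_{x\in Z}\E|\MM(x)-x|\lesssim m/\beta+s\sqrt{d/m}.
$$
\end{proposition}

\begin{proof}
Let $J=\lceil\log_2d\rceil$ and $\beta_j=2^{j-J-2}\beta$. Draw $\Pi$ and the noise vectors below independently. Release $x_0=x+\xi_0$ with $\xi_0\sim\Lap_d(\beta/4)$, and put $y_0=\Pi x_0$. For $j=1,\dots,J$, compute
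\begin{equation}\label{eq: round}
z_j=\argmin_{z\in Z}\Big(|z-x|^2+\tfrac1{36}|\Pi z-y_{j-1}|^2\Big),
\end{equation}
and release $y_j=\Pi z_j+\xi_j$ with $\xi_j\sim\Lap_m(\beta_j/6)$. Decode $y_J$ into $\hat z$ as in Fact~\ref{fact: decoding}. Finally, select between $\hat z$ and $P_Zx_0$ by Fact~\ref{fact: selection}, with budget $\beta/4$.

\emph{Privacy.} The pair $(z_j,\Pi z_j/6)$ is the point nearest to $(x,y_{j-1}/6)$ in the convex set $\{(z,\Pi z/6):z\in Z\}$. Projection onto a convex set is $1$-Lipschitz. So for fixed $\Pi$ and $y_{j-1}$, the map $x\mapsto\Pi z_j$ is $6$-Lipschitz, and round $j$ is $\beta_j$-private. The total budget is at most $\beta/4+\beta/2+\beta/4$.

\emph{Accuracy.} Let $\varepsilon_j=|y_j-\Pi x|$, and let $t$ be as in Lemma~\ref{lem: sketch}. Comparison with $z=x$ in \eqref{eq: round} gives $|z_j-x|\le\varepsilon_{j-1}/6$. On the event \eqref{eq: good} it follows that $\varepsilon_j\le\varepsilon_{j-1}/4+t/2+|\xi_j|$, and hence
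$$
\varepsilon_J\le4^{-J}|\Pi\xi_0|+t+\sum_{j=1}^J4^{j-J}|\xi_j|.
$$
We have $\E|\Pi\xi_0|\le4d/\beta$ and $\E|\xi_j|=24\cdot2^{J-j}m/\beta$. So the right side has expectation $O(t+m/\beta)$. The event \eqref{eq: good} also implies the assumption of Fact~\ref{fact: decoding}. Thus it contributes $O(t+m/\beta)$ to the expected error of the better candidate.

Off this event we use $|P_Zx_0-x|\le|\xi_0|$. Since $\xi_0$ is independent of $\Pi$, the contribution is at most $(8d/\beta)e^{-cm}$. This is $O(1/\beta)$ because $m\ge d^{1/3}$. Selection adds $O(1/\beta)$.
\end{proof}

Without advice the mechanism does not know $k$, so it tries several values of $m$.

\begin{theorem}\label{thm: third}
There is an $\alpha$-private mechanism with no advice and $O(\log^2d)$ calls whose expected error is $O(d^{1/3}s)$ on every body.
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2d\rceil$ and $m_i=2^i\lceil d^{1/3}\rceil$. Run the graph mechanism with $m_0$ and budget $\alpha/4$, and with each of $m_1,\dots,m_J$ and budget $\alpha/(4J)$. Run the Laplace mechanism with budget $\alpha/4$. Select among the $J+2$ outputs with budget $\alpha/4$.

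Recall that $1/\alpha=s/k\le s$. Selection adds $O(s\ln(J+2))$ to the error, so it suffices to find one good candidate. There are three cases.

1. If $C_1k\le m_0$, candidate $0$ has expected error $O(d^{1/3}/\alpha+d^{1/3}s)$.

2. If $m_{i-1}<C_1k\le m_i$, candidate $i$ has expected error $O(Js+d^{1/3}s)$.

3. If $C_1k>m_J\ge d$, the Laplace candidate has expected error at most $4d/\alpha\le4C_1s$.
\end{proof}

\begin{remark}[Inexact solvers]
Pure privacy survives if \eqref{eq: round} is solved only approximately. Suppose that a deterministic solver finds $z_j$ to within $1/(\beta d\|\Pi\|)$. Fix an event for the transcript $(\Pi,x_0,y_1,\dots,y_J)$. For $x\in\R^d$, let $f(x)$ and $\tilde f(x)$ be its probabilities with the exact and the inexact solver. The privacy proof gives $|\nabla f|\le\beta f$ almost everywhere on $\R^d$. Comparing Laplace densities gives $|\tilde f-f|\le f/d$.

Now run the rounds on $x+\zeta$, where $\zeta\sim\Lap_d(\beta d)$ has density $\phi$. Since $|\nabla\phi|\le\beta d\,\phi$,
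$$
|\nabla(\tilde f*\phi)|\le|\nabla f|*\phi+|\tilde f-f|*|\nabla\phi|\le2\beta\,f*\phi\le4\beta\,\tilde f*\phi.
$$
So the transcript is $4\beta$-private. Each round gains an error term $O(|\zeta|+1/\beta)$, and $\E|\zeta|=1/\beta$, so the accuracy bound keeps its form. All other calls made by our mechanisms are post-processing.
\end{remark}

\subsection{Approximate privacy}

Here the projection mechanism of \cite{NTZ} suffices, with the usual localized analysis of least squares.

\begin{proposition}[Projection mechanism]\label{prop: Gaussian}
Let $1\le L\le d$ and $\tau=4\sqrt L/\alpha$. The mechanism $\MM(x)=P_Z(x+\tau g)$ is $(\alpha,\delta)$-private, and
$$
\sup_{x\in Z}\E|\MM(x)-x|\lesssim s\,(dL)^{1/4}/\sqrt k.
$$
\end{proposition}

\begin{proof}
By \cite[Theorem~A.1]{DR}, Gaussian noise of standard deviation greater than $\sqrt{2\ln(1.25/\delta)}\,\Delta/\varepsilon$ makes two points at distance $\Delta$ indistinguishable with parameters $(\varepsilon,\delta)$, for any $\varepsilon\in(0,1)$. Privacy follows with $\Delta=|x-x'|$ and $\varepsilon=\alpha\Delta/2$.

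Let $u=\MM(x)-x$. The optimality condition for the projection gives $|u|^2\le\tau\ip gu$. If $|u|>t$, then $tu/|u|\in Z_{x,t}$, so $|u|\le(\tau/t)\sup_{v\in Z_{x,t}}\ip gv$. By Lemma~\ref{lem: width},
$$
\E|u|\le t+\tau s\sqrt d/t+12\tau\sqrt k.
$$
Choose $t=(\tau s\sqrt d)^{1/2}$ and substitute $\tau=4s\sqrt L/k$. The result is of order $s\big((dL)^{1/4}+\sqrt L\big)/\sqrt k$, and $\sqrt L\le(dL)^{1/4}$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq: no advice}]
Use Theorem~\ref{thm: third} if $L\ge d^{1/3}$, and Proposition~\ref{prop: Gaussian} otherwise.
\end{proof}

\section{Upper bounds on accuracy: advice}\label{s: advice}

The bounds of Section~\ref{s: no advice} are weakest when $k$ is small. In that range, the directions of all long chords of $Z$ can be recorded in one quadratic form of small trace. We prove this with the restricted invertibility theorem of Bourgain and Tzafriri \cite[Theorem~1.2]{BT}, in the following form.

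\begin{fact}[Restricted invertibility]\label{fact: BT}
There is an absolute constant $c_1\in(0,1]$ with the following property. If unit vectors $u_1,\dots,u_n$ satisfy $\|\sum_iu_iu_i^{\mathsf T}\|\le n/m$, then there is a set $D$ of at least $c_1m$ indices such that
$$
\Big|\sum_{i\in D}a_iu_i\Big|\ge c_1\Big(\sum_{i\in D}a_i^2\Big)^{1/2}\qquad\text{for all real }a_i.
$$
\end{fact}

\begin{lemma}[Quadratic certificate]\label{lem: certificate}
If the absolute constant $k_0$ is large enough, there are a number $t\lesssim s\sqrt{k/\ln k}$ and a positive semidefinite matrix $H$ with $\tr H\le k^{5/4}$ such that
\begin{equation}\label{eq: certificate}
\ip{Hu}u\ge|u|^2\qquad\text{for all }u\in Z-Z\text{ with }|u|\ge t.
\end{equation}
\end{lemma}

\begin{proof}
Put $W=Z-Z$ and
$$
C_2=\frac7{2c_1}+5,\qquad h=\Big\lceil\frac{11C_2k}{\ln k}\Big\rceil,\qquad t=\frac{7s\sqrt h}{c_1},\qquad m=k^{5/4}.
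$$
Fix $k_0$ so that $h\le k$ and $c_1k^{1/4}/4\ge k^{1/5}$ whenever $k\ge k_0$.

Let $U$ be the compact set of unit vectors $u$ with $tu\in W$. It contains the direction of every vector of $W$ of length at least $t$. If $U$ is empty, take $H=0$. Otherwise let $\mathcal C=\conv\{uu^{\mathsf T}:u\in U\}$. By the minimax theorem,
$$
\max_{G\succeq0,\ \tr G=1}\ \min_{u\in U}\ip{Gu}u=\min_{\Sigma\in\mathcal C}\|\Sigma\|.
$$
If this value is at least $1/m$, take $H=mG$ for a maximizer $G$.

Suppose that it is less than $1/m$. Approximating the weights of an optimal $\Sigma$ by rationals, we find $u_1,\dots,u_n\in U$, with repetitions allowed, such that $\|\sum_iu_iu_i^{\mathsf T}\|\le n/m$. Let $D$ be given by Fact~\ref{fact: BT}. Then $|D|/(4h)\ge k^{1/5}$. We now pack $W$ with sparse averages, as in the entropy estimate for the $\ell_1$ ball \cite{Sch}.

A random $h$-element subset of $D$ meets a given one in more than $h/2$ elements with probability at most $2^h(h/|D|)^{h/2}$. So a maximal family $\mathcal F$ of $h$-element subsets with pairwise intersections of size at most $h/2$ satisfies
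$$
\ln|\mathcal F|\ge\frac h2\ln\frac{|D|}{4h}\ge\frac h{10}\ln k>C_2k.
$$
For each $I\in\mathcal F$, choose signs with $|\sum_{i\in I}\pm u_i|\le\sqrt h$. They exist because random signs give mean square $h$. Put $w_I=(t/h)\sum_{i\in I}\pm u_i$. Since $W$ is symmetric and convex, $w_I\in W$. Moreover, for $I\ne I'$ we have $|I\triangle I'|\ge h$, and so
$$
|w_I|\le t/\sqrt h=7s/c_1,\qquad|w_I-w_{I'}|\ge c_1t/\sqrt h=7s.
$$
Lemma~\ref{lem: difference} with $\rho=7s/c_1$ gives $\ln|\mathcal F|\le C_2k$, a contradiction.
\end{proof}

\begin{proposition}[Certificate mechanism]\label{prop: certificate}
If $k\le d$, there is an $\alpha$-private mechanism with one call and $O(d^2\log d)$ bits of advice whose expected error is $O(s\sqrt{k/\ln k})$.
\end{proposition}

\begin{proof}
Take $H$ and $t$ from Lemma~\ref{lem: certificate}. Round the entries of $H$ symmetrically to multiples of $d^{-2}$, and add $I/d$. Rounding changes the matrix by at most $1/d$ in operator norm. So the new matrix, still called $H$, is positive semidefinite, satisfies \eqref{eq: certificate}, and has trace at most $k^{5/4}+2$. It can be written in $O(d^2\log d)$ bits, and it is the advice.

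Let $F$ be the span of the eigenvectors of $H$ with eigenvalue at least $3/4$. Then $n:=\dim F\le\frac43\tr H$. Put $\Pi=H^{1/2}P_F$. For $u\in Z-Z$ with $|u|\ge t$,
$$
|\Pi u|^2\ge\ip{Hu}u-\tfrac34|u|^2\ge\tfrac14|u|^2.
$$
So the assumption of Fact~\ref{fact: decoding} holds for every $x\in Z$.

Release $P_Fx+\xi$, where $\xi$ has law $\Lap_n(\alpha)$ on $F$. This is $\alpha$-private. Compute $y=\Pi x+\Pi\xi$ from it, and decode $y$. By \eqref{eq: Laplace},
$$
\E|\Pi\xi|\le\frac{\sqrt{(n+1)\tr H}}\alpha\lesssim\frac{k^{5/4}}\alpha=sk^{1/4}.
$$
By Fact~\ref{fact: decoding}, the expected error is $O(sk^{1/4}+t)=O(s\sqrt{k/\ln k})$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq: advice}]
Let $\Gamma$ be the right side of \eqref{eq: advice}, and put $k_*=\Gamma^2\ln d$. Then $d^{1/4}\le k_*\le d$ for large $d$. The advice names one of the following four cases and supplies the data needed for it.

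1. If $k>d$, or if $\diam(Z)\le1/(2\alpha)$, use the Laplace mechanism. Its error is at most $d/\alpha\le s$ in the first situation. The second is covered by Section~\ref{s: normalization}.

2. If $k\le k_*$, use Proposition~\ref{prop: certificate}. The error is $O(s\sqrt{k_*/\ln k_*})=O(\Gamma s)$.

3. If $k_*<k\le d$ and $\Gamma=(d/\ln d)^{1/5}$, use Proposition~\ref{prop: graph} with $\beta=\alpha$ and $m=\lceil C_1(dk^2)^{1/3}\rceil$. The error is $O(s(d/k)^{1/3})$, and $(d/k_*)^{1/3}=\Gamma$.

4. If $k_*<k\le d$ and $\Gamma<(d/\ln d)^{1/5}$, then $\Gamma=(dL/\ln^2d)^{1/8}$ and $L\le d$. Use Proposition~\ref{prop: Gaussian}. The error is $O(s(dL)^{1/4}/\sqrt k)$, and $(dL)^{1/4}/\sqrt{k_*}=\Gamma$.

In each case the advice has $O(d^2\log d)$ bits, which is at most $d^3$ for large $d$. Since $s\lesssim s(Z,\alpha)$, Theorem~\ref{thm: main} follows.
\end{proof}

\end{document}
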